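# An exact smoothness criterion for the ANOVA terms of polyhedral two-stage mixed-integer integrands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage mixed-integer integrands that are piecewise linear-quadratic on polyhedra and depend on $d$ independent random variables. For each such integrand we give a necessary and sufficient condition for an ANOVA projection to have prescribed weak derivatives for all marginal densities of a given smoothness. It yields a formula for the order up to which all ANOVA terms have mixed first derivatives. Suppose that the polyhedra are in general position and that the densities have finite fourth moments and finite weighted total variation. Then all terms up to order $\lfloor d/2\rfloor$, and up to order $\lceil d/2\rceil$ for continuous integrands, belong to the mixed Sobolev space. Both orders are best possible, even for normal distributions.

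## 1 Introduction

The expected recourse of a two-stage stochastic mixed-integer program is the integral of a function with many intersecting kinks and jumps. Randomized Quasi-Monte Carlo (QMC) methods can attain the rate $O(n^{-1+\delta})$ for integrands with square integrable mixed first derivatives, which recourse functions usually lack. Their low order ANOVA terms, however, arise by integrating out most variables and may be much smoother.

Griebel, Kuo and Sloan proved this effect for a single kink. On the cube each variable in which the kink is monotone contributes one derivative, which gives smooth terms up to order $(d+1)/2$ in an option pricing model [6]. On $\mathbb R^d$ all terms but the last may be smooth [7]. Jumps are treated in [8], and the need for monotonicity in [5]. Linear two-stage programs were studied in [9,13].

Our starting point is the main result of Leövey and Römisch [14, Theorem 1]. It concerns piecewise linear-quadratic integrands on finitely many polyhedra. Under a geometric condition on the faces, and for positive $C^1$ densities, it asserts mixed Sobolev regularity of the ANOVA terms of order at most two. Remarks 3 and 4 of [14] outline extensions to order $d/2-1$, and to order $d/2$ for linear recourse, using further derivatives of the densities. That paper leaves open when the terms lie in the space $\mathbb F_d$ needed for lattice rules, and how the geometric condition behaves for non-normal distributions.

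The aim of this paper is to replace such sufficient conditions by an exact one, valid in any given coordinate system. To each direction $g\ne0$ we attach an index $\kappa_f(g)$, which is at least the smallest codimension of a face orthogonal to $g$. Let the variables outside a set $u$ be integrated out, and let the $i$th density have $r_i$ derivatives in the sense of measures. Our main result (Theorem 1) shows that the projection has all weak derivatives up to the multi-index $\alpha$, for all such densities, if and only if
$$\sum_{i\in u,\ g_i\ne0}\alpha_i\;<\;\kappa_f(g)+\sum_{i\notin u,\ g_i\neq0}r_i\qquad\text{for all }g\neq0 .$$
The derivatives then grow at most quadratically. Densities may be discontinuous and normal vectors may be sparse. For deterministic costs the integer decisions may be unbounded.

Theorem 2 turns the criterion into a formula for the maximal smooth order. Section 5 derives membership in $\mathbb F_d$ for suitable weight functions. Section 6 shows that general position holds for almost all linear images of independent variables, normal or not, and that it gives the sharp orders $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. The criterion also reveals that the geometric condition of [14], read literally, does not suffice for discontinuous integrands (Example 2).

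All results concern polyhedral integrands. Section 2 verifies this structure for three classes of models and shows that it can fail outside them.

Several tools are classical. Fourier transforms of polyhedra are expanded by repeated use of the divergence theorem, as in [3]. The index $\kappa_f$ is a quantitative relative of the wave front set [10]. Smoothing by averages along segments is the mechanism behind box splines [1].

## 2 Two-stage mixed-integer programs and their integrands

We consider
$$\min\Big\{\langle c,x\rangle+\int_{\mathbb R^d}\Phi\big(q(\xi),h(\xi)-T(\xi)x\big)\rho(\xi)\,d\xi:\ x\in X\Big\},\tag{1}$$
where $q=(q_1,q_2)$, $h$ and $T$ are affine in $\xi$, and
$$\Phi(w,t)=\inf\{\langle w_1,y_1\rangle+\langle w_2,y_2\rangle:\ W_1y_1+W_2y_2\le t,\ y_1\in\mathbb R^{m_1},\ y_2\in\mathbb Z^{m_2}\}.$$
We impose the following conditions.

**(A1)** The matrix $W=(W_1,W_2)$ is rational.

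**(A2)** For each $x\in X$ the second-stage value is finite almost surely.

**(A3)** One of the following holds: (a) $q$ is deterministic; (b) $q_1$ is deterministic and the constraints include deterministic bounds on $y_2$; (c) $m_2=0$.

Let $f_x(\xi)$ be the second-stage value where it is finite, and zero elsewhere.

**Definition 1.** A Borel function $f$ on $\mathbb R^d$ is *polyhedral* if there are a finite set $\Gamma\subset\mathbb R^d\setminus\{0\}$ and numbers $N_R,L_R$ for $R>0$ with the following property. Each cube $z+(-R,R)^d$ is cut into open cells by at most $N_R$ hyperplanes with normals in $\Gamma$. On each cell $f$ is a polynomial $p$ of degree at most two, and the coefficients of $p(z+\cdot)$ are bounded by $L_R(1+\|z\|^2)$. We call $\Gamma$, $N_R$, $L_R$ the *data* of $f$.

This class contains the functions of the form [14, (28)], which have finitely many pieces. It is invariant under invertible affine substitutions.

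**Proposition 1.** *Under (A1) and (A3) each $f_x$ is polyhedral. If $T$ is deterministic and $X$ is bounded, the data can be chosen independently of $x\in X$.*

*Proof.* Put $t(\xi)=h(\xi)-T(\xi)x$. In case (c), the set where $\Phi$ is finite is a union of finitely many polyhedral cones on which $\Phi$ is bilinear ([16], see [14, Lemma 1]). We pull these cones back by $\xi\mapsto(q(\xi),t(\xi))$.

In cases (a) and (b), let $\mathcal K=\{t:W_1y_1\le t\text{ for some }y_1\}$, a polyhedral cone. Unless $\Phi(q(\xi),t(\xi))$ is nowhere finite, linear programming duality gives finitely many vectors $\pi_j$ such that
$$f_x(\xi)=\min_{y_2:\ t(\xi)-W_2y_2\in\mathcal K}\ \max_j\big(\langle q_2(\xi),y_2\rangle+\langle\pi_j,t(\xi)-W_2y_2\rangle\big)\tag{2}$$
wherever the second stage is feasible. In case (b) only finitely many $y_2$ occur.

In case (a) we use the proximity argument of Cook, Gerards, Schrijver and Tardos [2]. By (A1), a feasible second stage with finite value has a bounded linear relaxation. The relaxation has a solution $\bar y=C_lt$, where $C_l$ belongs to a finite list of matrices. For any mixed-integer feasible $y$, write $y-\bar y=\sum\lambda_ie^i$ with at most $m_1+m_2$ terms and $\lambda_i>0$. Here the $e^i$ come from a finite list of integer vectors depending only on $W$, and each $We^i$ conforms in sign to $W(y-\bar y)$. Then $\bar y+\sum\mu_ie^i$ is feasible for the relaxation whenever $0\le\mu_i\le\lambda_i$, so $\langle q,e^i\rangle\ge0$. Hence $y-\sum\lfloor\lambda_i\rfloor e^i$ is mixed-integer feasible, costs no more than $y$, and lies within a fixed distance of $\bar y$.

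Thus, on $z+(-R,R)^d$, the minimum in (2) may be restricted to a set of vectors $y_2$ of norm $O(1+\|z\|)$ whose cardinality is bounded independently of $z$.

In both cases the affine functions in (2) have gradients in a fixed finite set. We cut the cube by the hyperplanes on which two of them agree and by those describing $t(\xi)-W_2y_2\in\mathcal K$. If $T$ is deterministic, $x$ only shifts $t(\xi)$ by a bounded vector, which proves the last assertion. ∎

**Example 1.** The polyhedral structure is asserted in [14, Proposition 2] without (A3), but some restriction is needed. The program
$$\min\{\xi_1y+1-z+2s:\ 0\le y\le2z,\ |y-\xi_2|\le2(1-z)+s,\ s\ge0,\ z\in\{0,1\}\}$$
has the value $\min\{1,\xi_1\xi_2\}$ on $(0,2)^2$. Its kink lies on a hyperbola.

## 3 ANOVA decomposition and classes of densities

Let $\mathfrak D=\{1,\dots,d\}$ and $\rho(\xi)=\prod_i\rho_i(\xi_i)$. For $u\subseteq\mathfrak D$ we write $-u$ for its complement, $\xi^u$ for the corresponding variables and $\mathbf 1_u$ for its indicator multi-index. The projection $P_v$ integrates out $\xi^v$ against $\rho_v=\prod_{i\in v}\rho_i$. The ANOVA terms satisfy [12]
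$$f_u=\sum_{w\subseteq u}(-1)^{|u|-|w|}P_{-w}f,\qquad P_{-u}f=\sum_{w\subseteq u}f_w .\tag{3}$$
We put $f^{(k)}=\sum_{|u|\le k}f_u$, including the constant term.

A function $F$ is called *regular* if all weak derivatives $D^\beta F$, $\beta\in\{0,1\}^d$, exist and are bounded almost everywhere by $C(1+\|\xi\|^2)$. If the $\rho_i$ have finite fourth moments, regular functions belong to the mixed Sobolev space $\mathcal W^{(1,\dots,1)}_{2,\rho,\rm mix}(\mathbb R^d)$, in which these derivatives are required to lie in $\mathcal L_{2,\rho}$.

**Definition 2.** A density $\varrho$ on $\mathbb R$ has *order* $r\ge1$ if its distributional derivatives $\varrho^{(l)}$, $0\le l\le r$, are signed measures with $\int(1+\tau^2)\,d|\varrho^{(l)}|(\tau)<\infty$.

A bounded density with finitely many monotone pieces and finite second moment has order one. Examples are the uniform and exponential densities. Normal and lognormal densities have every order. The assumptions in [14] bound $\rho_i'$ rather than its weighted integral, so they do not formally imply order one. They do imply it if the tails are monotone.

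## 4 Exact smoothness of the ANOVA projections

For $g\in\mathbb R^d\setminus\{0\}$ and a multi-index $\alpha$ put
$$s(g)=|\{i:g_i\ne0\}|,\qquad|\alpha|_g=\sum_{i:\,g_i\neq0}\alpha_i .$$
Let $F$ be a locally integrable function or a distributional derivative of one. For complex-valued $\varphi\in C_c^\infty(\mathbb R^d)$ we define
$$J_F(t;\varphi)=\langle F,\varphi\,e^{-it\langle g,\cdot\rangle}\rangle,\qquad \kappa_F(g)=\sup\{k\in\mathbb Z:\ J_F(t;\varphi)=O(t^{-k})\text{ as }t\to\infty\text{ for all }\varphi\}.$$
Translating $F$ does not change $\kappa_F$.

A *finite spline* is a finite sum $\sum_\nu p_\nu1_{K_\nu}$ with polynomials $p_\nu$ and closed convex polyhedra $K_\nu$ of any dimension. A *spline* is a function that agrees almost everywhere with a finite spline on each cube. A face is *orthogonal* to $g$ if $\langle g,\cdot\rangle$ is constant on it.

**Lemma 1.** *For a finite spline $F$ and $g\ne0$ there are a finite set $B\subset\mathbb R$ and distributions $\Lambda_{j,b}$ such that, for every $M$ and $\varphi$,*
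$$J_F(t;\varphi)=\sum_{j=1}^Mt^{-j}\sum_{b\in B}\Lambda_{j,b}(\varphi)e^{-itb}+O(t^{-M-1}).\tag{4}$$
*We have $\Lambda_{j,b}=0$ unless some $K_\nu$ has a face of codimension at most $j$ orthogonal to $g$. Consequently, if $F$ is a spline and $J_F(t;\varphi)=o(t^{-k})$ for all $\varphi$, then $\kappa_F(g)>k$.*

*Proof.* Only the full-dimensional $K_\nu$ contribute. Let $E$ be a face that is not orthogonal to $g$. Choose $w$ parallel to $E$, depending only on the direction space of $E$, with $\langle g,w\rangle=1$. For smooth compactly supported $a$, the divergence theorem in $E$ gives
$$\int_Ea\,e^{-it\langle g,\xi\rangle}d\sigma=\frac1{it}\Big(\int_E(D_wa)\,e^{-it\langle g,\xi\rangle}d\sigma-\sum_{E'}\langle w,n_{E'}\rangle\int_{E'}a\,e^{-it\langle g,\xi\rangle}d\sigma\Big),$$
where $E'$ runs over the facets of $E$, with outer unit normals $n_{E'}$.

Start with $E=K_\nu$ and $a=p_\nu\varphi$, and iterate. Stop whenever an orthogonal face is reached, since the exponential is then a constant $e^{-itb}$. Each step gains a factor $t^{-1}$ and raises the codimension by at most one. After $M+1$ steps we obtain (4). The last assertion holds because a trigonometric sum with a nonzero coefficient does not tend to zero. ∎

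The proof also gives a uniform estimate. If $f$ is polyhedral and $\operatorname{supp}\varphi\subset z+(-1,1)^d$, then $\sum_{j\le M,\,b}|\Lambda_{j,b}(\varphi)|$ and the remainder constant in (4) for $t\geq1$ are at most
$$C(1+\|z\|^2)\|\varphi\|_{C^{M+1}},\tag{5}$$
with $C$ independent of $z$. Indeed, the number of faces is bounded and only finitely many direction spaces occur.

**Lemma 2.** *(a) If $\langle g,w\rangle=0$, then $\kappa_{D_wF}(g)\ge\kappa_F(g)$. Otherwise $\kappa_{D_wF}(g)=\kappa_F(g)-1$.*

*(b) If $D^\beta F$ is locally integrable for all $\beta\le\alpha$, then $J_F(t;\varphi)=o(t^{-|\alpha|_g})$ for all $\varphi$.*

*Proof.* We have
$$J_{D_wF}(t;\varphi)=it\langle g,w\rangle J_F(t;\varphi)-J_F(t;D_w\varphi).\tag{6}$$
This gives the lower bounds on $\kappa_{D_wF}$. If $\langle g,w\rangle\ne0$, solving for $J_F(t;\varphi)$ gives $\kappa_F\ge1+\min\{\kappa_{D_wF},\kappa_F\}$. Hence $\kappa_F\geq 1+\kappa_{D_wF}$, which completes (a). Part (b) follows from the Riemann–Lebesgue lemma by induction on $|\alpha|_g$, using (6) with $w=e_j$, $g_j\ne0$. ∎

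Next we relate the index to the geometry. Let $c_\Gamma(g)$ be the least number of vectors in $\Gamma$ whose span contains $g$. It is infinite if $g\notin\operatorname{span}\Gamma$.

**Proposition 2.** *Let $f$ be polyhedral and $g\neq0$.*

*(a) We have $\kappa_f(g)\ge c_\Gamma(g)\geq1$. If $f$ is polynomial on the cells of a locally finite polyhedral partition, then $\kappa_f(g)$ is at least the smallest codimension of a face orthogonal to $g$. Both bounds increase by one if $f$ is continuous.*

*(b) Let $a_1,\dots,a_p$ be linearly independent. Suppose that, near some point $\bar\xi$, $f$ is almost everywhere a polynomial plus a nonzero multiple of the indicator of $\{\xi:\langle a_l,\xi-\bar\xi\rangle<0,\ l=1,\dots,p\}$. If $g=\sum\lambda_la_l$, then $\kappa_f(g)\le|\{l:\lambda_l\ne0\}|$.*

*Proof.* (a) The first two bounds follow from Lemma 1. For the first, note that the normal space of a face of codimension $j$ of a cell in Definition 1 is spanned by $j$ vectors of $\Gamma$. If $f$ is continuous, then $D_gf$ is piecewise polynomial on the same cells, and $\kappa_f(g)=\kappa_{D_gf}(g)+1$.

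(b) Complete $y_l=\langle a_l,\xi-\bar\xi\rangle$ to an affine coordinate system. Take $\varphi=\prod\varphi_l(y_l)$ with small support, $\varphi_l\ge0$ and $\varphi_l(0)=1$. The polynomial contributes a rapidly decreasing term, and the remaining integral factorizes. A factor with $\lambda_l\ne0$ is asymptotic to a nonzero multiple of $1/t$. All other factors are nonzero constants. ∎

The next two lemmas describe differentiation and averaging of splines.

**Lemma 3.** *Let $G$ be a spline with $\kappa_G(g)>|\alpha|_g$ for all $g\ne0$. Then the distribution $D^\alpha G$ is a spline and agrees almost everywhere with the classical derivative.*

*Proof.* First let $\alpha=e_j$. On a cube, $G$ is polynomial on the cells of a finite hyperplane arrangement. The distribution $D_jG$ is the classical derivative plus a surface measure on each hyperplane $H=\{\langle g,\xi\rangle=b\}$, $\|g\|=1$. The density of this measure is $g_j[G]$, where $[G]$ is the jump across $H$.

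If $\varphi$ is supported in a small ball meeting no other hyperplane, integration by parts gives
$$J_G(t;\varphi)=(it)^{-1}e^{-itb}\int_H[G]\,\varphi\,d\sigma+O(t^{-2}).$$
For $g_j\ne0$ we have $\kappa_G(g)\ge2$, which forces $[G]=0$. So all surface measures vanish.

For general $\alpha$ we apply one derivative at a time. If $\beta+e_j\le\alpha$ and $g_j\ne0$, Lemma 2 gives $\kappa_{D^\beta G}(g)\ge\kappa_G(g)-|\beta|_g\ge2$. ∎

**Lemma 4.** *Let $\omega$ be a polynomial, $i\in\mathfrak D$, and $A_\omega G(\xi)=\int_0^1\omega(\tau)G(\xi+\tau e_i)\,d\tau$.*

*(a) If $G$ is a finite spline, then $A_\omega G$ equals a finite spline at every point. In particular, $A_\omega$ maps splines to splines.*

*(b) For splines $G$ we have $\kappa_{A_\omega G}(g)\ge\kappa_G(g)$, and $\kappa_{A_\omega G}(g)\ge\kappa_G(g)+1$ if $g_i\ne0$.*

*Proof.* (a) Let $G=p1_K$. The set $\{\tau\in[0,1]:\xi+\tau e_i\in K\}$ is nonempty for $\xi$ in a polyhedron. There it is an interval whose endpoints are a maximum and a minimum of finitely many affine functions of $\xi$. Partition the polyhedron according to the first indices at which these are attained. On each part $A_\omega G$ is a polynomial. Each part is described by finitely many strict or weak affine inequalities, so its indicator is a finite spline.

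(b) If $g_i=0$, then $J_{A_\omega G}(t;\varphi)=J_G(t;\tilde\varphi)$ with $\tilde\varphi=\int_0^1\omega(\tau)\varphi(\cdot-\tau e_i)\,d\tau$. If $g_i\ne0$, we use
$$D_iA_\omega G=\omega(1)G(\cdot+e_i)-\omega(0)G-A_{\omega'}G .$$
By induction on the degree of $\omega$, the right-hand side has index at least $\kappa_G(g)$. Lemma 2(a) completes the proof. ∎

We can now state the main result.

**Theorem 1.** *Let $f$ be polyhedral, $\emptyset\ne u\subseteq\mathfrak D$ and $v=-u$. Let $\alpha$ be a multi-index supported in $u$. Let $r$ be a multi-index with $r_i\ge1$ on $v$ and $r_i=0$ on $u$. The following are equivalent.*

*(i) For every $g\ne0$,*
$$|\alpha|_g<\kappa_f(g)+|r|_g .\tag{7}$$

*(ii) For all densities $\rho_i$ of order $r_i$, $i\in v$, and all $\beta\le\alpha$, the weak derivative $D^\beta P_vf$ exists and satisfies*
$$|D^\beta P_vf(\xi^u)|\le C(1+\|\xi^u\|^2)\quad\text{almost everywhere}.\tag{8}$$

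*(iii) For all positive densities $\rho_i$ of order $r_i$ with finite moments of all orders, $i\in v$, and all $\beta\le\alpha$, the distribution $D^\beta P_vf$ is a locally integrable function.*

*The constant in (8) depends only on $d$, $\alpha$, $r$, the densities and the data of $f$.*

*Proof.* Clearly (ii) implies (iii).

*(i) implies (ii).* Condition (7) passes to all $\beta\le\alpha$, so it suffices to treat $D^\alpha$.

*Step 1: reduction to splines.* Let $\omega_0=1_{[0,1]}$ and $\omega_1(\tau)=(1-\tau)1_{[0,1]}(\tau)$. Then $\omega_0+\omega_1'=\delta_0$. Taking convolution powers gives
$$\rho_i=\sum_{l=0}^{r_i}\binom{r_i}{l}\,\omega_0^{*(r_i-l)}*\omega_1^{*l}*\rho_i^{(l)} .$$
Hence $\rho_v$ is a finite linear combination of functions $\omega*\mu$. Here $\mu=\bigotimes_{i\in v}\rho_i^{(l_i)}$, and $\omega$ is a tensor product whose $i$th factor is an $r_i$-fold convolution of copies of $\omega_0$ and $\omega_1$. By Fubini's theorem, $P_vf$ is the same combination of the functions
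$$\xi^u\mapsto\int G(\xi^u,y)\,\mu(dy),\qquad G(\xi)=\int f(\xi^u,\xi^v+\tau)\,\omega(\tau)\,d\tau .\tag{9}$$
The function $G$ arises from $f$ by $r_i$ averages in each direction $e_i$, $i\in v$. By Lemma 4 it is a spline, and
$$\kappa_G(g)\ge\kappa_f(g)+|r|_g>|\alpha|_g .$$
By Lemma 3, $D^\alpha G$ is a spline.

*Step 2: growth.* We claim that
$$|D^\alpha G(\xi)|\le C(1+\|\xi\|^2)\quad\text{almost everywhere}.\tag{10}$$
Let $R=1+\max_ir_i$. The values of $G$ on $z+(-1,1)^d$ involve $f$ only on $z+(-R,R)^d$. There $f(z+\cdot)$ is almost everywhere a linear combination of boundedly many functions
$$\xi^\gamma\,1\{\langle a_l,\xi\rangle\le b_l,\ l=1,\dots,N\},\qquad|\gamma|\le2,\quad a_l\in\pm\Gamma,\quad N\le N_R,$$
with coefficients bounded by $L_R(1+\|z\|^2)$. Only hyperplanes meeting the cube are needed, so $b=(b_l)$ stays in a compact set independent of $z$.

Regarded as functions of $(\xi,b)$, these form a finite family of finite splines. By Lemma 4(a), their averages equal finite splines in $(\xi,b)$ at every point. Fix $b$. Off finitely many hyperplanes, the classical $\xi$-derivatives of these averages are sums of derivatives of polynomials from a fixed finite list. They are therefore bounded uniformly for $(\xi,b)$ in a compact set. This proves (10), with a constant depending on $f$ only through its data.

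*Step 3: integration.* Let $\varphi\in C_c^\infty(\mathbb R^u)$. By (10),
$$\Big|\int G(\xi^u,y)D^\alpha\varphi(\xi^u)\,d\xi^u\Big|\le C\int(1+\|\xi^u\|^2+\|y\|^2)\,|\varphi(\xi^u)|\,d\xi^u$$
for almost every $y$. The integral on the left is continuous in $y$, being the convolution of a locally bounded function with a compactly supported integrable kernel. So the inequality holds for every $y$, and we may integrate it against $|\mu|$, even if $\mu$ is singular. By (9) and Definition 2,
$$|\langle P_vf,D^\alpha\varphi\rangle|\le C'\int(1+\|\xi^u\|^2)\,|\varphi(\xi^u)|\,d\xi^u .$$
The duality of $L^1$ and $L^\infty$ now gives (8).

*(iii) implies (i).* Let $\varrho$ be the standard normal density. The projection $P_vf$ is multilinear in the densities, and $\rho_i=2\cdot\frac12(\rho_i+\varrho)-\varrho$. Hence the conclusion of (iii) also holds for all compactly supported densities of orders $r_i$.

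For $\varepsilon>0$ define $G_\varepsilon$ as in (9), with the B-spline kernel
$$\omega=\bigotimes_{i\in v}(\varepsilon^{-1}1_{[0,\varepsilon]})^{*r_i}.$$
Its $i$th factor is a density of order $r_i$. Each slice $G_\varepsilon(\cdot,y)$ is the projection $P_vf$ for translates of these factors. It therefore has weak derivatives $D^\beta$ for all $\beta\le\alpha$.

By Lemma 4(a) and scaling, $G_\varepsilon$ is a spline. For almost every $y$ the weak derivatives of the slice thus agree almost everywhere with the classical derivatives of $G_\varepsilon$, which are locally bounded on $\mathbb R^d$. By Fubini's theorem, $D^\beta G_\varepsilon$ is locally integrable on $\mathbb R^d$ for $\beta\le\alpha$. Lemmas 2(b) and 1 give
$$\kappa_{G_\varepsilon}(g)>|\alpha|_g\qquad\text{for all }g\ne0\text{ and }\varepsilon>0 .\tag{11}$$

Fix $g$ with $\kappa=\kappa_f(g)<\infty$. Let $r'_i=r_i$ if $g_i\ne0$ and $r_i'=0$ otherwise, and put $H_\varepsilon=\varepsilon^{|r'|}D^{r'}G_\varepsilon$. By Lemma 2(a),
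$$\kappa_{H_\varepsilon}(g)=\kappa_{G_\varepsilon}(g)-|r|_g .$$
In view of (11), it remains to show that $\kappa_{H_\varepsilon}(g)\le\kappa$ for small $\varepsilon$.

Differentiation turns the averages in the directions with $g_i\ne0$ into finite differences. Therefore
$$J_{H_\varepsilon}(t;\varphi)=\sum_{0\le\ell\le r'}(-1)^{|r'-\ell|}\binom{r'}{\ell}e^{it\varepsilon\langle g,\ell\rangle}J_f(t;\varphi_{\varepsilon,\ell}).$$
Here $\varphi_{\varepsilon,\ell}$ is $\varphi(\cdot-\varepsilon\ell)$ averaged in the remaining directions of $v$. It does not depend on $t$, and it tends to $\varphi$ in $C_c^\infty$ as $\varepsilon\to0$.

Choose $\varphi$ such that $J_f(t;\varphi)$ is not $O(t^{-\kappa-1})$. Apply (4) on a fixed open cube containing its support. On this cube the $\Lambda_{j,b}$ with $j<\kappa$ vanish, and $\Lambda_{\kappa,b_0}(\varphi)\ne0$ for some $b_0\in B$. The coefficient of $t^{-\kappa}$ in $J_{H_\varepsilon}(t;\varphi)$ is thus a trigonometric sum with frequencies $b-\varepsilon\langle g,\ell\rangle$.

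The function $\ell\mapsto\langle g,\ell\rangle$ has a unique maximizer $\ell_0$ on $\{0\le\ell\le r'\}$. Since $B$ is finite, the frequency $b_0-\varepsilon\langle g,\ell_0\rangle$ occurs only once when $\varepsilon$ is small. Its coefficient is $\pm\Lambda_{\kappa,b_0}(\varphi_{\varepsilon,\ell_0})$, which is nonzero for small $\varepsilon$. Hence $\kappa_{H_\varepsilon}(g)\le\kappa$. ∎

If only the partition is prescribed, the criterion becomes purely geometric.

**Corollary 1.** *Fix a finite hyperplane arrangement. Statement (ii) holds for every $f$ that is linear-quadratic on its cells if and only if*
$$|\alpha|_g<\operatorname{codim}L+|r|_g$$
*for every nonempty intersection $L$ of its hyperplanes and every nonzero $g$ orthogonal to $L$.*

*Proof.* Sufficiency follows from Proposition 2(a). For necessity, choose $\operatorname{codim}L$ of the hyperplanes with independent normals and intersection $L$. By Proposition 2(b), the indicator $f$ of an orthant bounded by them has $\kappa_f(g)\le\operatorname{codim}L$. ∎

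Now let all densities have the same order $r\in\mathbb N$. With $\inf\emptyset=\infty$, put
$$k_r(f)=\inf\Big\{\frac{\kappa_f(g)+r\,s(g)}{r+1}:\ g\ne0,\ \kappa_f(g)\le s(g)\Big\}.$$

**Theorem 2.** *Let $f$ be polyhedral and $1\le k\le d$.*

*(a) If $k<k_r(f)$ and all densities have order $r$, then every $f_u$ with $|u|\le k$ is regular. If the densities also have finite fourth moments, these terms belong to $\mathcal W^{(1,\dots,1)}_{2,\rho,\rm mix}(\mathbb R^d)$.*

*(b) If $k\ge k_r(f)$, there are positive densities of order $r$, with all moments finite, for which some $f_u$ with $|u|\le k$ lacks a locally integrable mixed first derivative.*

*Proof.* By (3) we may consider the projections $P_{-u}f$, $|u|\le k$, instead of the ANOVA terms. Write $s=s(g)$, $\kappa=\kappa_f(g)$ and $j=|\mathbf 1_u|_g$. For $\alpha=\mathbf 1_u$, condition (7) reads $(r+1)j<\kappa+rs$. It holds for all $|u|\le k$ exactly when
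$$(r+1)\min\{k,s\}<\kappa+rs .$$
This is automatic if $\kappa>s$. If $\kappa\le s$, it is equivalent to $(r+1)k<\kappa+rs$. Theorem 1 now gives both assertions. ∎

**Remark 1.** For $k=2$ and $r=1$, Theorem 2 excludes exactly the pairs $(\kappa_f(g),s(g))=(1,1),(1,2),(1,3),(2,2)$. By Proposition 2, the following two conditions therefore suffice for regularity up to order two:

- every facet normal has at least four nonzero components;
- no face of codimension two has a normal with exactly two nonzero components.

For continuous $f$ it suffices that no facet normal has exactly two nonzero components.

**Example 2.** The geometric condition of [14] asks that no face of positive dimension be parallel to a coordinate axis. Let $d\ge4$, $a=(1,\dots,1)$ and $a'=a+e_1+e_2$. Let $f$ be the indicator of $\{\langle a,\xi\rangle>0,\ \langle a',\xi\rangle>0\}$. The four cells defined by $a$ and $a'$ satisfy that condition. For standard normal variables with distribution function $\phi$, however,
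$$P_{-\{1,2\}}f=\phi\big(\min\{\tau,2\tau\}/\sqrt{d-2}\big),\qquad\tau=\xi_1+\xi_2 .$$
This function has a kink along $\tau=0$, so $f_{\{1,2\}}$ has no weak mixed derivative. The obstruction is $g=e_1+e_2$, for which $\kappa_f(g)=s(g)=2$.

The condition is also paraphrased in [14] as requiring that no vector defining such a face have a zero component. The example violates this stronger version, but so does every finite polyhedral partition of $\mathbb R^d$, $d\ge3$, with a face of codimension two. At a general point of that face the cells form at least three sectors in the normal plane. Each line through the apex supports one of the sectors, and the normal plane contains a nonzero vector with a zero component.

## 5 Consequences for randomly shifted lattice rules

In this section the densities are positive, with distribution functions $\phi_i$. Let $\gamma_u>0$ be weights, and let $\psi_i$ be positive continuous functions with
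$$\int(1+\tau^4)\psi_i^2\,d\tau<\infty,\qquad\int\phi_i(1-\phi_i)\psi_i^{-2}\,d\tau<\infty .\tag{12}$$
The space $\mathbb F_d$ consists of the functions with weak mixed first derivatives and finite norm
$$\|F\|_{\mathbb F_d}^2=\sum_{u\subseteq\mathfrak D}\gamma_u^{-1}\int\Big|\int D^{\mathbf 1_u}F(\xi)\,\rho_{-u}(\xi^{-u})\,d\xi^{-u}\Big|^2\prod_{i\in u}\psi_i^2(\xi_i)\,d\xi^u .$$
It is a reproducing kernel Hilbert space [4,15], and we use continuous representatives of its elements.

Let $Q_n$ be a lattice rule with uniform random shift $\Delta$, transported to $\mathbb R^d$ by the maps $\phi_i^{-1}$. Let $e(\Delta)$ be its worst-case error on the unit ball of $\mathbb F_d$, and put $e_n=(\mathbb E\,e(\Delta)^2)^{1/2}$. For standard normal densities and $\psi_i(\tau)=e^{-|\tau|}$, condition (12) holds. In that case the component-by-component construction gives $e_n=O(n^{-1+\delta})$ for prime $n$ and every $\delta>0$; see [11] and [15, Theorem 8].

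We write $\mathrm{val}$ for the infimum of (1), and $\mathrm{val}_n$ for the infimum when $Q_n$ replaces the integral. Expectations are outer expectations where necessary.

**Theorem 3.** *Assume (A1)–(A3) and (12), and let the densities be positive and of order $r$.*

*(a) If $k<k_r(f_x)$, then all ANOVA terms of $f_x$ up to order $k$ belong to $\mathbb F_d$.*

*Assume in addition that $T$ is deterministic and $X$ is compact and nonempty.*

*(b) Let $k<k_r(f_x)$ for all $x\in X$, and let $R$ be a Borel function with $|f_x-f_x^{(k)}|\le R$ for all $x\in X$. Then*
$$\big(\mathbb E|\mathrm{val}-\mathrm{val}_n|^2\big)^{1/2}\le Ce_n+\|R\|_{2,\rho}.$$

*(c) Let $u\neq\emptyset$, and let (7) hold with $\alpha=\mathbf 1_u$ for all $f_x$, $x\in X$. If a rule in dimension $|u|$ is applied to $P_{-u}f_x$, then the root mean square error of the optimal value is at most $Ce_n$, with $e_n$ taken in that dimension.*

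*Proof.* For a regular function, the inner integrals in the norm are $O(1+\|\xi^u\|^2)$. The norm is therefore finite by (12), and Theorem 2 gives (a).

Under the additional assumptions the data of $f_x$ do not depend on $x$, by Proposition 1. Neither does the constant in (8). Hence $M=\sup_x\|f_x^{(k)}\|_{\mathbb F_d}$ is finite in case (b). Since $f_x$ and $f_x^{(k)}$ have the same integral,
$$|\mathrm{val}-\mathrm{val}_n|\le\sup_{x\in X}\Big|\int f_x\rho\,d\xi-Q_nf_x\Big|\le Me(\Delta)+Q_nR .$$
Every node has density $\rho$, so $\mathbb E(Q_nR)^2\le\|R\|_{2,\rho}^2$. This proves (b). For (c) the same argument applies to $P_{-u}f_x$, with no remainder. ∎

Part (a) provides the sufficient condition asked for in [14, Section 7]. Membership in $\mathbb F_d$ is a hypothesis in [14, Theorem 2].

## 6 Normal distributions and generic smoothness

The necessity part of Theorem 1 ranges over a class of densities. For normal distributions it is enough to vary the mean.

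**Theorem 4.** *Let $f$, $u$, $v$ and $\alpha$ be as in Theorem 1. Let the $\rho_i$, $i\in v$, be normal with fixed variances and mean vector $\mu$. If $|\alpha|_g<\kappa_f(g)$ for all $g\neq0$ supported in $u$, then (8) holds for every $\mu$ and all $\beta\le\alpha$. Otherwise, for almost every $\mu$, some $D^\beta P_vf$ with $\beta\le\alpha$ is not a locally integrable function.*

*Proof.* The first assertion is Theorem 1 with $r_i=|\alpha|+1$.

For the second, let $g$ be supported in $u$ with $\kappa=\kappa_f(g)\le|\alpha|_g$. Decompose a Schwartz function $\varphi$ by a smooth partition of unity $\chi(\cdot-z)$, $z\in\mathbb Z^d$, with $\operatorname{supp}\chi\subset(-1,1)^d$. Summing (4) with the help of (5) gives
$$J_f(t;\varphi)=t^{-\kappa}\sum_b\Lambda_b(\varphi)e^{-itb}+O(t^{-\kappa-1}).$$
Here $b$ runs over a countable set and the series converges absolutely. The $\Lambda_b$ are tempered distributions, and they are not all zero because $\kappa_f(g)=\kappa$.

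Choose $b$ and $\varphi_0\in C_c^\infty(\mathbb R^u)$ such that $\Lambda_b(\varphi_0\otimes\cdot)$ is a nonzero distribution on $\mathbb R^v$. The function $\mu\mapsto\Lambda_b(\varphi_0\otimes\rho_v)$ is its convolution with a Gaussian. It is real analytic, and it is not identically zero because the Fourier transform of a Gaussian has no zeros. So it is nonzero for almost every $\mu$.

For such $\mu$ the trigonometric series has a nonzero coefficient and does not tend to zero. Thus $J_{P_vf}(t;\varphi_0)=J_f(t;\varphi_0\otimes\rho_v)$ is not $o(t^{-\kappa})$. Lemma 2(b), applied in $\mathbb R^u$, completes the proof. ∎

We say that $\Gamma$ is in *general position* if
$$c_\Gamma(g)+s(g)\ge d+1\qquad\text{for all }g\ne0 .\tag{13}$$
A substitution $\xi=A\eta+\mu$ replaces $\Gamma$ by $A^\top\Gamma$.

**Theorem 5.** *Let $d\ge2$ and let $f$ be polyhedral with normals $\Gamma$.*

*(a) Assume (13) and let the densities have order one. Then $P_vf$ has all weak derivatives of total order at most $|v|$, and they satisfy (8). For continuous $f$ this holds up to order $|v|+1$. Consequently $f_u$ is regular for $|u|\le\lfloor d/2\rfloor$, and for $|u|\le\lceil d/2\rceil$ if $f$ is continuous.*

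*(b) Assume (13) and let the densities have order $d$. Then $f_u$ is also regular for $|u|\le d-\operatorname{rank}\Gamma$.*

*(c) For any $\Gamma$, the set $A^\top\Gamma$ is in general position for Lebesgue-almost every matrix $A$. For each invertible $A_0$, the same holds for $A=A_0Q$ and Haar-almost every orthogonal $Q$.*

*(d) The orders $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ in (a) are best possible for integer and linear recourse, respectively, even for normal distributions.*

*Proof.* (a) Let $r_i=1$ on $v$ and $u=-v$. By Proposition 2 and (13),
$$\kappa_f(g)+|r|_g\ge c_\Gamma(g)+s(g)-|u|\ge|v|+1 ,$$
and the bound increases by one for continuous $f$. Theorem 1 gives the derivatives. The assertion on $f_u$ follows from (3), since $P_{-u}f$ needs derivatives of total order at most $|u|$.

(b) Let $p=\operatorname{rank}\Gamma$. If $\kappa_f(g)$ is finite, then $c_\Gamma(g)\le p$, so $s(g)\ge d+1-p>|u|$. Thus $g$ has a nonzero component outside $u$, and $|r|_g\ge d\ge|\mathbf 1_u|_g$. This gives (7).

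(c) If (13) fails for $A^\top\Gamma$, then for some $j<d$ the span of $j$ of its vectors meets a coordinate subspace of dimension $d-j$ nontrivially. There are finitely many such pairs of subspaces. For $A=A_0Q$ the span is a uniformly distributed subspace of dimension at most $j$, so each of these events has probability zero. The statement for Lebesgue measure follows by Fubini's theorem, because $A\mapsto AQ$ preserves that measure.

(d) Consider the second-stage values
$$F_0(\xi)=\min\{y\in\mathbb Z:\ y\ge0,\ y\ge\xi_l\ \forall l\},\qquad F_1(\xi)=\min\{y\in\mathbb R:\ y\ge0,\ y\ge\xi_l\ \forall l\}.$$
Both are polyhedral with $\Gamma=\{e_l\}\cup\{e_l-e_m:l\ne m\}$, and $F_1$ is continuous. Let $A$ be any invertible matrix for which $A^\top\Gamma$ is in general position, and let $a_l$ be its rows.

Fix $u$ with $|u|=k$ and put $j=d-k+1$. There is a nonzero $g=\sum_{l\le j}\lambda_la_l$ that vanishes on the $j-1$ coordinates outside $u$. By (13), $s(g)=k$.

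Near the origin, $F_0$ and the derivative of $F_1$ in the direction $(1,\dots,1)$ both equal $1-1_{\{\xi<0\}}$ almost everywhere. Proposition 2(b) and Lemma 2(a) give
$$\kappa_{F_0\circ A}(g)\le j,\qquad\kappa_{F_1\circ A}(g)\le j+1 .$$
The first bound is at most $k$ for $k=\lfloor d/2\rfloor+1$. The second is at most $k$ for $k=\lceil d/2\rceil+1$.

Let $\eta$ be normal with identity covariance. By Theorem 4, for almost every mean, the projection $P_{-u}$ of the respective function lacks a locally integrable mixed first derivative. The terms of lower order are regular by (a). So by (3), every ANOVA term of order $k$ fails to be regular. ∎

**Remark 2.** Suppose that $\xi=A\eta+\mu$, where $\eta$ has independent components with arbitrary densities of order one. Then (a) applies to $f(A\eta+\mu)$ for almost every $A$. In the normal case $A$ may be any factor of the covariance matrix, and an arbitrarily small rotation of a given factor achieves (13). If $T$ is deterministic, one exceptional set of matrices serves for all $x\in X$. Under the remaining assumptions of Theorem 3, its part (c) then applies once $\lceil d/2\rceil$ variables have been integrated out.

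## 7 Conclusions

For polyhedral two-stage integrands, the weak differentiability of the ANOVA projections is governed by the inequality (7). It depends only on the indices $\kappa_f(g)$, the zero patterns of the directions $g$ and the orders of the densities. In general position, densities of order one already give the largest order that can be guaranteed in terms of $d$ alone.

Some limitations remain. Curved kinks, as in Example 1, are not covered. Our constants depend on $d$, and we have proved uniformity in $x$ only for deterministic $T$. Finally, the remainder in Theorem 3(b) does not decrease with $n$, and its removal in Theorem 3(c) requires exact preintegration.
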